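# A Short Proof of Image Recovery by Guided Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided backpropagation (GBP) is meant to explain the decisions of convolutional neural networks (CNNs), yet Nie, Zhang and Patel showed that in a wide random three-layer CNN it returns the input image for every class. Their proof, like the standard shortcuts for it, computes the mean of a gated Gaussian vector on each image patch. We give a proof that omits this computation. A scalar inequality shows that the expected visualization defines a linear function tangent to a multiple of the sum of the patch norms, so it is the gradient of that function. We also bound the error for finitely many filters and apply the same argument to max-pooling.

## 1. Introduction

Visualizations are among the most common tools for inspecting a neural network. Saliency map (Simonyan et al., 2013) displays the gradient of a class score. DeconvNet (Zeiler & Fergus, 2014) and GBP (Springenberg et al., 2014) alter the backward pass and obtain sharper pictures. However, these pictures depend very little on the class or on the last layers of the network (Adebayo et al., 2018; Sixt et al., 2020).

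The main theorem of Nie et al. (2018, Theorem 1) explains this in a random three-layer CNN: with enough filters, GBP approximately equals the input. Most of their proof evaluates the mean of a Gaussian filter $w$ that is set to zero unless $w^Ty>0$, where $y$ is a patch. They write down a density with a singular part, rotate the coordinates, and integrate entry by entry.

The same mean occurs in single-index estimation (Brillinger, 1982; Plan et al., 2014, Proposition 1.1), and shorter evaluations are known. The simplest one we know splits $w$ into components parallel and orthogonal to $y$. It eliminates the orthogonal component by independence or symmetry and averages the parallel one (see Collins et al., 2023, proof of Lemma A.1). Another uses the integration-by-parts identity of Stein (1981), extended to a discontinuous gate. Either can be applied to each patch, and the results summed, to prove the theorem.

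Our argument draws on convex geometry instead. The function $y\mapsto\mathbb E\max(w^Ty,0)$ is the support function of a convex body called a zonoid (Vitale, 1991), which is a ball when $w$ is an isotropic Gaussian (see Mathis, 2022, Proposition 2.7). Finding a boundary point by differentiating the support function is classical, and a similar pairing of an inequality with its equality case is used in one-bit compressed sensing (Foucart, 2017). He et al. (2017, Theorem 5.1) showed that the averaged *forward* activations of a random CNN converge to patch norms. These ideas are not new, but we have not seen them applied to GBP.

**Our contributions.** We prove the recovery theorem for the whole image at once, with no density, change of variables, decomposition of the filter or evaluated integral. The only Gaussian fact used is that $w^Ty$ is distributed as $\|y\|$ times a single weight. We obtain the exact limit for every input, and image recovery under the assumptions of the original proof. Two supplements, which the main proof does not need, give a finite-width error bound and the exact limit with max-pooling over pairs. We do not revisit the other results of Nie et al., on Gaussian fluctuations and on deep or trained networks.

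## 2. Backpropagation-based Visualizations

In this section, we recall the three backward rules. Let $\sigma(t)=\max(t,0)$, and let $\mathbb I(t)$ be $1$ for $t>0$ and $0$ otherwise. Suppose a ReLU has input $a$ in the forward pass and receives the signal $R$ in the backward pass. It passes down

$$
T=\begin{cases}
R\,\mathbb I(a)&\text{for saliency map,}\\
\sigma(R)&\text{for DeconvNet,}\\
\sigma(R)\,\mathbb I(a)&\text{for GBP.}
\end{cases}\tag{1}
$$

All other layers follow the ordinary chain rule.

We need one property of the gate. Since $\mathbb I(a)\,t$ is either $t$ or $0$,

$$
\mathbb I(a)\,t\le\sigma(t),\qquad\text{with equality when }t=a.\tag{2}
$$

## 3. Theoretical Explanations

We first treat the network of Nie et al. and then add a max-pooling layer.

### 3.1. A Random Three-Layer CNN

Fix an image $x\in\mathbb R^d$ with Euclidean norm $\|x\|=1$. Its patches are $y^{(j)}=D_jx\in\mathbb R^p$ for $j=1,\dots,J$. Each $D_j$ selects distinct pixels, and may have zero rows for padding. This allows any stride, any number of channels and two-dimensional images.

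Let $n_t$ be the number of patches containing pixel $t$, and let $r=\max_t n_t$. We call $t$ *fully covered* if $n_t=r$. For example, take a one-dimensional image with stride one and $d\ge 2p-1$. Then $r=p$, and every pixel except the first and last $p-1$ is fully covered.

The network has $N$ filters $w_i\in\mathbb R^p$ and $K$ logits, of which the $k$-th is

$$
f_k(x)=\sum_{i=1}^N\sum_{j=1}^J v_{ij}\,\sigma(w_i^TD_jx).
$$

We suppress the index $k$ on the output weights $v_{ij}$. All filter entries and output weights are i.i.d. $\mathcal N(0,c^2)$ with $c>0$. To let $N$ grow, we take the first $N$ filters of an infinite sequence, together with their output weights. Put

$$
m=\mathbb E\,\sigma(v_{11})>0.
$$

Its value is $c/\sqrt{2\pi}$, but the main proof does not use this.

**Lemma 1.** *Before normalization, GBP at the $k$-th logit is $G_k(x)=\sum_{i=1}^N g_i$, where*

$$
g_i=\sum_{j=1}^J\sigma(v_{ij})\,\mathbb I(w_i^TD_jx)\,D_j^Tw_i\tag{3}
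$$

*are i.i.d. integrable random vectors.*

*Proof.* See Appendix A. $\square$

#### 3.1.1. Guided Backpropagation

Let $P=\{j:y^{(j)}\ne0\}$. With this set fixed, define the sum of patch norms

$$
\Phi(z)=\sum_{j\in P}\|D_jz\|,\qquad z\in\mathbb R^d.
$$

No term vanishes at $x$, so $\Phi$ is differentiable there.

**Theorem 1** (Nie et al., 2018). *Almost surely, for every logit $k$, as $N\to\infty$,*

$$
\frac{G_k(x)}{Nm^2}\longrightarrow\nabla\Phi(x)=\sum_{j\in P}\frac{D_j^TD_j\,x}{\|y^{(j)}\|}.\tag{4}
$$

*In particular, suppose all patches have the same norm $C_0>0$, and set $s_k^{\rm GBP}(x)=G_k(x)/Z$ with $Z=Nm^2r/C_0$. Then*

$$
s_k^{\rm GBP}(x)_t\longrightarrow\frac{n_t}{r}\,x_t,\tag{5}
$$

*so GBP recovers $x$ at every fully covered pixel.*

*Proof.* See Appendix B. $\square$

This is the precise meaning of the original statement $s_k^{\rm GBP}(x)\approx x$. Nie et al. first derive Eq. (4), with the same constant $m^2=c^2/2\pi$. They then pass to $x$ by assuming equal patch norms and treating every pixel as fully covered. Some such assumption is necessary: for patches of one pixel, the limit in Eq. (4) is the vector of signs of $x$. The independence from the class needs neither assumption.

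The idea of the proof is to freeze the gates at $x$ and pair the visualization with a second image $z$. By Eq. (2), the result can only increase if $z$ is allowed to set the gates itself. The average is then a forward-pass quantity, a multiple of $\Phi(z)$. Since nothing changes when $z=x$, the mean visualization defines a tangent to this function at $x$.

The table compares what each proof needs besides Lemma 1, the independence of the two layers and the law of large numbers.

| Proof | Gaussian facts used | Further steps |
|---|---|---|
| Nie et al. | The $p$-dimensional density | For each patch, rotate and integrate every coordinate; then sum |
| Stein's identity | The law of $w^Ty$; integration by parts | For each patch, smooth the gate and take a limit; then sum |
| Orthogonal splitting | The law of $w^Ty$; its joint law with the orthogonal component | For each patch, split $w$ and average both parts; then sum |
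| Appendix B | The law of $w^Ty$ | Apply Eq. (2) and differentiate at the minimum |

Orthogonal splitting is already short. What we save over it is the decomposition and the entire treatment of the orthogonal component: the scalar average, which that proof also needs, is enough by itself.

A second moment shows how many filters suffice.

**Proposition 1.** *For every $N$ and $k$,*

$$
\mathbb E\left\|\frac{G_k(x)}{Nm^2}-\nabla\Phi(x)\right\|^2\le\frac{\pi^2prJ}{N}.\tag{6}
$$

*If all patches have norm $C_0>0$, the mean squared distance from $s_k^{\rm GBP}(x)$ to its limit is at most $\pi^2p/N$, and*

$$
\mathbb E\,\|s_k^{\rm GBP}(x)-x\|^2\le\frac{\pi^2p}{N}+\sum_{t:\,n_t<r}x_t^2.\tag{7}
$$

*Proof.* See Appendix C. $\square$

In the equal-norm case, Markov's inequality shows that $N\ge\pi^2p/(\delta\epsilon^2)$ filters bring $s_k^{\rm GBP}(x)$ within $\epsilon$ of its limit with probability at least $1-\delta$. Nie et al. note the order $p/\epsilon^2$ for the average of the gated filters on one patch. At any fixed confidence level, it therefore holds for the entire visualization, whatever the image size.

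#### 3.1.2. Saliency Map and DeconvNet

The proof uses each ReLU in the GBP rule once. The backward ReLU makes the coefficients nonnegative, which preserves the inequality in Eq. (2). The forward gate gives equality at $x$.

Saliency map lacks the first property and DeconvNet lacks the second. For these methods, the counterpart of $g_i$ has mean zero, because $\mathbb Ev_{ij}=0$ and $\mathbb Ew_i=0$ respectively. Divided by $N$, both visualizations thus tend to zero almost surely.

### 3.2. Extension to CNNs with Max-Pooling

With max-pooling, a gate depends on several patches, so there is no single axis along which to split the filter. The tangent argument still applies. Partition the patch indices into pooling windows $B=\{j,j'\}$ of size two, and let

$$
f_k(x)=\sum_{i=1}^N\sum_Bv_{iB}\max\left(0,\,w_i^TD_jx,\,w_i^TD_{j'}x\right),
$$

with i.i.d. $\mathcal N(0,c^2)$ weights. Write $G_k^{\rm pool}(x)$ for its unnormalized GBP visualization.

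**Proposition 2.** *Suppose the two patches in each window are nonzero and distinct. Then almost surely, for every $k$,*

$$
\frac{G_k^{\rm pool}(x)}{Nm^2}\longrightarrow\nabla\Psi(x),\qquad
\Psi(z)=\frac12\Phi(z)+\frac12\sum_{B=\{j,j'\}}\|D_jz-D_{j'}z\|.
$$

*Proof.* See Appendix D. $\square$

Nie et al. argue by an approximation that pooling leaves GBP unchanged. The exact limit is indeed independent of the class. It also contains the gradient of a total-variation term, which responds to differences between the patches in a window.

## 4. Conclusions

We proved that in a wide random three-layer CNN, GBP computes the gradient of the sum of the patch norms. Image recovery and class insensitivity can both be read from this gradient. The proof rests on a scalar inequality and its equality case, and it extends to max-pooling. In deeper networks the backward signal itself depends on the image, and it remains to be seen whether an equally short argument applies there.

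## References

Adebayo, J., Gilmer, J., Muelly, M., Goodfellow, I., Hardt, M., and Kim, B. Sanity checks for saliency maps. In *NeurIPS*, 2018.

Brillinger, D. R. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

Collins, L., Hassani, H., Soltanolkotabi, M., Mokhtari, A., and Shakkottai, S. Provable multi-task representation learning by two-layer ReLU neural networks. *arXiv:2307.06887*, 2023.

Foucart, S. Flavors of compressive sensing. In *Approximation Theory XV*. Springer, 2017.

He, K., Wang, J., Li, H., Shu, Y., Zhang, M., Zhu, M., Wang, L., and Hopcroft, J. E. Randomness in deconvolutional networks for visual representation. *arXiv:1704.00330*, 2017.

Mathis, L. Gaussian zonoids, Gaussian determinants and Gaussian random fields. *arXiv:2203.00651*, 2022.

Nie, W., Zhang, Y., and Patel, A. B. A theoretical explanation for perplexing behaviors of backpropagation-based visualizations. In *ICML*, pp. 3809–3818, 2018. We refer to the revised proof in *arXiv:1805.07039*.

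Plan, Y., Vershynin, R., and Yudovina, E. High-dimensional estimation with geometric constraints. *arXiv:1404.3749*, 2014.

Simonyan, K., Vedaldi, A., and Zisserman, A. Deep inside convolutional networks: Visualising image classification models and saliency maps. *arXiv:1312.6034*, 2013.

Sixt, L., Granz, M., and Landgraf, T. When explanations lie: Why many modified BP attributions fail. In *ICML*, 2020.

Springenberg, J. T., Dosovitskiy, A., Brox, T., and Riedmiller, M. Striving for simplicity: The all convolutional net. *arXiv:1412.6806*, 2014.

Stein, C. M. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

Vitale, R. A. Expected absolute random determinants and zonoids. *Annals of Applied Probability*, 1(2):293–300, 1991.

Zeiler, M. D. and Fergus, R. Visualizing and understanding convolutional networks. In *ECCV*, pp. 818–833, 2014.

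# Appendix

When only one filter is involved, we drop the index $i$.

## A. Proof of Lemma 1

*Proof:* The ReLU at position $(i,j)$ has input $w_i^TD_jx$ and receives the backward signal $v_{ij}$. By Eq. (1) it passes down $\sigma(v_{ij})\,\mathbb I(w_i^TD_jx)$, which the chain rule multiplies by $D_j^Tw_i$. Summing gives Eq. (3). The $g_i$ are the same function of i.i.d. blocks of weights, and $\|g\|\le\|w\|\sum_j|v_j|$ is integrable. $\square$

## B. Proof of Theorem 1

*Proof:* Zero patches contribute nothing to Eq. (3). So for every $z\in\mathbb R^d$,

$$
\begin{aligned}
\mathbb E[g]^Tz
&=\sum_{j\in P}\mathbb E\left[\sigma(v_j)\,\mathbb I(w^TD_jx)\,w^TD_jz\right]\\
&\overset{(a)}{\le}\sum_{j\in P}\mathbb E\left[\sigma(v_j)\,\sigma(w^TD_jz)\right]
\overset{(b)}{=}m^2\,\Phi(z),
\end{aligned}
$$

where $(a)$ follows from Eq. (2) and is an equality at $z=x$, and $(b)$ holds because $w^TD_jz$ is independent of $v_j$ and has the same law as $\|D_jz\|\,v_j$.

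Thus $m^2\Phi(z)-\mathbb E[g]^Tz$ has a minimum at $z=x$. Its gradient vanishes there, that is,

$$
\mathbb E[g]=m^2\,\nabla\Phi(x).
$$

The strong law of large numbers gives Eq. (4) for each of the $K$ logits. Since $\sum_jD_j^TD_j=\operatorname{diag}(n_1,\dots,n_d)$, Eq. (5) follows. $\square$

## C. Proof of Proposition 1

*Proof:* We have

$$
\mathbb E\|g\|^2
\overset{(a)}{\le}r\sum_{j\in P}\mathbb E\left[\sigma(v_j)^2\right]\mathbb E\left[\mathbb I(w^Ty^{(j)})\,\|w\|^2\right]
\overset{(b)}{=}r\,|P|\cdot\frac{c^2}{2}\cdot\frac{pc^2}{2}
\overset{(c)}{\le}\pi^2prJ\,m^4,
$$

where $(a)$ uses independence and the Cauchy–Schwarz inequality at each pixel, which receives at most $r$ terms. Step $(b)$ uses the symmetries $v_j\mapsto-v_j$ and $w\mapsto-w$, and $(c)$ uses $m^2=c^2/2\pi$.

The $g_i$ are i.i.d. with mean $m^2\nabla\Phi(x)$. Hence the left side of Eq. (6) is at most $\mathbb E\|g\|^2/(Nm^4)$, which proves Eq. (6).

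If all patches have norm $C_0$, then

$$
JC_0^2=\sum_j\|y^{(j)}\|^2=\sum_tn_tx_t^2\le r.
$$

Multiplying Eq. (6) by $(C_0/r)^2$ therefore bounds the mean squared distance from $s_k^{\rm GBP}(x)$ to its limit by $\pi^2p/N$. This limit is also the mean of $s_k^{\rm GBP}(x)$. By Eq. (5), its squared distance from $x$ is

$$
\sum_t\left(1-\frac{n_t}{r}\right)^2x_t^2\le\sum_{t:\,n_t<r}x_t^2.
$$

Adding the variance and the squared bias gives Eq. (7). $\square$

## D. Proof of Proposition 2

*Proof:* For $B=\{j,j'\}$, let $M_B(z)=\max(0,w^TD_jz,w^TD_{j'}z)$. Let $j_B$ be the index that pooling selects on input $x$, with ties broken by a fixed rule. As in Appendix A, $G_k^{\rm pool}(x)$ is a sum of $N$ independent copies of the integrable vector

$$
g=\sum_B\sigma(v_B)\,\mathbb I(w^TD_{j_B}x)\,D_{j_B}^Tw.
$$

The number $\mathbb I(w^TD_{j_B}x)\,w^TD_{j_B}z$ is one of the three arguments of $M_B(z)$, and it is the largest when $z=x$. Hence $g^Tz\le\sum_B\sigma(v_B)M_B(z)$, with equality at $z=x$.

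For real $\alpha$ and $\beta$,

$$
\max(0,\alpha,\beta)+\max(0,-\alpha,-\beta)=\tfrac12\left(|\alpha|+|\beta|+|\alpha-\beta|\right),
$$

since both sides equal the diameter of $\{0,\alpha,\beta\}$. Take $\alpha=w^TD_jz$ and $\beta=w^TD_{j'}z$. The symmetry $w\mapsto-w$ and the identity $\mathbb E|w^Ty|=2m\|y\|$ give

$$
\mathbb EM_B(z)=\frac m2\left(\|D_jz\|+\|D_{j'}z\|+\|D_jz-D_{j'}z\|\right).
$$

Since $v_B$ is independent of $w$, we obtain $\mathbb E[g]^Tz\le m^2\Psi(z)$, with equality at $z=x$. The assumption on the patches makes $\Psi$ differentiable at $x$, so $\mathbb E[g]=m^2\nabla\Psi(x)$. The strong law of large numbers completes the proof. $\square$
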